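# Trustworthy Monte Carlo without Low Degree: Tight Bounds for Nonadaptive Parallel Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

Harviainen, Kaski, and Koivisto showed how to delegate an $N$-sample Monte Carlo estimate to untrusted workers, each of which returns one short message. If the estimator is a polynomial of degree $d$, the total work grows by a factor of about $d$, verification takes time about $\sqrt N$ for small $d$, and a quarter of the messages can be corrected. We determine what is possible when the degree is large. Our bounds concern one-round schemes that use the estimator as a black box and choose all evaluation points nonadaptively, and they are tight up to polylogarithmic factors. For estimators bounded by a constant times their mean, and with polylogarithmic message length and work overhead, the optimal cost of verification rises from $N^{1/2}$ to $N^{2/3}$ once the degree is superpolylogarithmic. For the same estimators, correcting $t$ adversarial workers (at most a quarter of all) from $K\le N$ received bits takes a work overhead of $\min\{d,\,1+t/\sqrt K\}$. The second term is attained by a scheme that needs no arithmetic circuit. The lower bounds allow arbitrary nonlinear messages and rest on an entropy inequality for messages computed from overlapping samples.

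## 1 Introduction

How much of the trust in a delegated Monte Carlo computation comes from algebra? Suppose we want the mean $\mu$ of a nonnegative random variable $W$ to within a relative error $\epsilon$. If the critical ratio $\mathbb E[W^2]/\mu^2$ is at most $R$, then about

$$N:=R/\epsilon^2$$

samples suffice. Building on the proof systems of Williams [20] and of Björklund and Kaski [5], Harviainen, Kaski, and Koivisto [13] made this computation verifiable when $W$ is a polynomial of degree $d$ in random bits. Their scheme suits massive parallelism. The workers never talk to each other, each returns one field element, and the verifier's check point does not depend on the replies. The scheme detects any number of false replies and corrects a constant fraction.

The price is a factor of about $d$ in the total work. For rejection samplers and Markov chains no useful degree bound is known, and the reach of the method in these cases is left open in [13].

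In this paper, we determine the best that black-box schemes of this format can do when they cannot pay the factor $d$. We first consider *detection*, with polylogarithmic message length and work overhead. If $W\le R\mu$ and the degree is superpolylogarithmic, the optimal verifier cost is $\tilde\Theta(N^{2/3}+\epsilon N)$. Thus the square root is lost even for zero–one variables with a constant mean. If only the critical ratio is bounded, the cost is $\tilde\Theta(N)$.

We then consider *correction* from the replies alone, where much can be saved. If $W\le R\mu$, the verifier receives $K$ bits, and $t$ workers (at most a quarter) are adversarial, then the optimal work overhead is

$$\tilde\Theta\Big(\min\Big\{d,\;1+\frac t{\sqrt K}+\epsilon t\Big\}\Big).\tag{1}$$

With $\sqrt N$ workers as in [13], a quarter of them faulty, and constant $R$, this is $\tilde\Theta(\min\{d,N^{1/4}\})$. So polynomial encoding is optimal up to degree $N^{1/4}$, and a different scheme is optimal beyond it.

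Two lines of work are closest to ours. In proofs of proximity for the Hamming weight, Gur and Rothblum [12] obtained the exponent $2/3$ by spot-checking block sums. The general lower bound on the verifier is only $\Omega(1/\epsilon)$ [8], that is, $\sqrt N$ for constant $R$, and protocols outside our format essentially attain it [18, 2]. We show that within the format the exponent $2/3$ is optimal.

In coded computation, exact recovery costs a factor of $2t+1$ for general functions [7], and a factor of about $d$ for polynomials [22]. Workers with disjoint samples give no speed-up when a constant fraction of them is adversarial [21]. Replication followed by robust averaging works well if the faulty set is fixed before the work is assigned [17]. Adversarially chosen sets have been studied for majority voting [15] and for linear decoding [11]. Our lower bound covers every assignment of samples and every way of forming messages.

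Arbitrary messages are the main difficulty. Changing the mean by a factor of $1+\epsilon$ takes about $1/\epsilon$ changed samples, and if the workers attach checksums, such a change can alter every message. We show that the *distribution* of the messages nevertheless moves only a short distance in the Hamming metric. The reason is that $K$ bits carry little information about a typical sample.

Section 2 defines the model and gives two baseline schemes. Section 3 proves the lower bounds. Section 4 gives the error-correcting scheme and derives (1). Section 5 discusses the limits of the model. The notations $\tilde O$, $\tilde\Omega$, and $\tilde\Theta$ hide factors polylogarithmic in $N$. We have not tried to optimize constants.

## 2 Delegating to independent workers

### 2.1 Instances and schemes

Fix $R\ge8$ and $0<\epsilon\le1/8$. An *instance* is a polynomial $C$ of degree at most $d$ in $n$ variables over a prime field $\mathbb F$. On the *cube* $\{0,1\}^n$ it takes values in $\{0,1,\dots,H\}$, which we read as integers. Let $W$ be its value at a uniformly random point of the cube, and assume $\mu:=\mathbb E[W]>0$.

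The *general* class consists of the instances with $\mathbb E[W^2]\le R\mu^2$. Its *bounded* subclass consists of those with $W\le R\mu$. An estimate $\hat\mu$ is *accurate* if $|\hat\mu-\mu|\le\epsilon\mu$.

With $n_0:=\lceil\log_2(100N)\rceil$, we assume throughout that

$$n\ge n_0,\qquad d\ge8n_0,\qquad H\ge N,\qquad |\mathbb F|>HN^2,\qquad \log|\mathbb F|=\tilde O(1).$$

**Definition 1.** A *scheme* has $e\le N$ workers, a verifier, a public random string $\omega$, and an independent random string $\sigma$ known only to the verifier.

- Each worker evaluates $C$ at points of $\mathbb F^n$ determined by $\omega$. It sends an $\ell$-bit message, which is an arbitrary function of $\omega$ and these values.
- The verifier evaluates $C$ at no more than $q$ points determined by $\omega$ and $\sigma$. It reads the $K:=e\ell$ message bits and outputs an estimate or "untrusted".

If the workers make at most $T$ evaluations in total, the *overhead* is $r:=\max\{1,T/N\}$. The *verifier cost* is $K+q$.

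**Definition 2.** A *$t$-adversary* sees $C$ and $\omega$ and replaces at most $t$ messages. A scheme is *$t$-sound* for a class if, on every instance of the class,

1. with unaltered messages, it outputs an accurate estimate with probability at least $0.99$; and
2. against every $t$-adversary, it outputs an inaccurate estimate with probability at most $0.01$.

It is *sound* if this holds with $t=\infty$. It is *$t$-correcting* if the guarantee in item 1 holds against every $t$-adversary.

A $t$-correcting scheme is $t$-sound. Soundness asks less than the definition in [13] (after amplification), since harmless errors need not be reported. The adversary chooses its workers after seeing the assignment, which matches the worst-case guarantee of Reed–Solomon decoding.

### 2.2 Polynomial encoding

The scheme of [13] takes the following form in our model; see also [22].

**Proposition 1.** *For the general class and any $e\le N$, there are schemes with overhead $O(d)$ and one field element per message that are, respectively, $\lfloor e/4\rfloor$-correcting with $q=0$, and sound with $q=O(dN/e)$.*

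*Proof.* Let $B:=\lceil e/(2d)\rceil$ and $b:=\lceil200N/B\rceil$. Arrange $Bb$ pairwise independent uniform points of the cube in $b$ rows. Interpolate row $j$ by a curve $\lambda_j$ of degree less than $B$. The polynomial $f(\xi):=\sum_jC(\lambda_j(\xi))$ has degree less than $e/2$. It determines the sample mean, which is accurate with probability at least $0.995$ by Chebyshev's inequality.

Each worker returns $f$ at its own point, using $b$ evaluations of $C$. Reed–Solomon decoding corrects $\lfloor e/4\rfloor$ errors. For soundness, the verifier compares the decoded polynomial with $f$ at a secret random point. □

### 2.3 Blocks and trimming

A bounded estimator tolerates a few wrong partial sums without any encoding. Let $h=O(\log N)$ be an even integer with $2^h\ge3200N$. Let $B$ be a power of two with $h^2\le B\le\epsilon^{-2}$. Put $b:=\lceil6400N/B\rceil$, and let $u$ be the largest power of two not exceeding $\sqrt B/h$.

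Draw $Bb$ uniform points of the cube, $h$-wise independently; a seed of $O(hn)$ bits suffices. Split them into $B$ *blocks* of size $b$, and let $v_j$ be the sum of $C$ over block $j$. The *trimmed mean* of a vector $\hat v\in\mathbb Z^B$ is obtained by discarding its $u$ smallest and $u$ largest entries, averaging the rest, and dividing by $b$.

**Lemma 2.** *For a bounded instance, with probability at least $0.995$, every $\hat v$ that differs from $v$ in at most $u$ entries has an accurate trimmed mean.*

*Proof.* Put $y_j:=v_j/(b\mu)-1$. By Chebyshev's inequality, $|\sum_jy_j|\le\epsilon B/4$ except with probability $1/400$.

For even $h\ge4$, a sum $X$ of $h$-wise independent $[0,1]$-valued variables with $\mathbb E[X]=m$ satisfies [3]

$$\Pr(|X-m|\ge A)\le8\big((hm+h^2)/A^2\big)^{h/2}.$$

Apply this to $X=v_j/(R\mu)$, with $m=b/R\ge6400/(\epsilon^2B)\ge1$ and $A=4h\sqrt m$. Except with probability $8B2^{-h}\le1/400$, every $j$ has $|y_j|\le4h/\sqrt m\le h\epsilon\sqrt B/20$.

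In sorted order, $v_{(j-u)}\le\hat v_{(j)}\le v_{(j+u)}$ for $u<j\le B-u$. Hence the retained entries of $\hat v$ have a sum between those of the $B-2u$ smallest and the $B-2u$ largest entries of $v$. Since $u\le B/4$, the relative error is at most

$$\frac{\epsilon B/4+2u\cdot h\epsilon\sqrt B/20}{B-2u}\le\frac{\epsilon B/4+\epsilon B/10}{B/2}<\epsilon.\qquad\square$$

### 2.4 Example: spot checks

The following is essentially the protocol of Gur and Rothblum [12]. Each of $B$ workers returns one block sum. The verifier recomputes $6B/u$ secretly chosen random blocks and outputs the trimmed mean if all of them agree with the replies.

More than $u$ false sums escape notice with probability at most $\exp(-6)<0.005$. By Lemma 2, the scheme is sound for the bounded class, with overhead $O(1)$ and verifier cost $\tilde O(B+N/\sqrt B)$. For $B<h^2$, the verifier meets the same bound by working alone. Taking $B=\Theta(\min\{N^{2/3},\epsilon^{-2}\})$ gives the cost $\tilde O(N^{2/3}+\epsilon N)$.

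## 3 Limits of verification

We need two lemmas. The first controls messages computed from overlapping samples. The second shows that evaluations outside the cube reveal little until their number is comparable to $dN$.

### 3.1 Short messages move slowly

The *distance* between two message vectors is the number of messages in which they differ. A real function of the vector is *Lipschitz* if changing one message changes its value by at most $1$.

**Lemma 3.** *Let $x_1,\dots,x_m$ be independent bits, each equal to $1$ with probability $p$. Let $M=(M_1,\dots,M_e)$ be a function of these bits, consisting of $K$ bits in total. Suppose that at most $r_i$ of the messages $M_j$ depend on $x_i$. For a Lipschitz $\phi$, put $F(p):=\mathbb E[\phi(M)]$. Then, for $p_0\le p_1$,*

$$|F(p_1)-F(p_0)|\le(p_1-p_0)\sum_ir_i.\tag{2}$$

*If moreover $0<p_0\le p_1\le1/2$, then*

$$|F(p_1)-F(p_0)|\le(p_1-p_0)\Big(\frac{8K}{p_0}\sum_ir_i^2\Big)^{1/2}.\tag{3}$$

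*Proof.* Let $P_i^a$ be the distribution of $M$ given $x_i=a$. Differentiating gives

$$F'(p)=\sum_i\delta_i,\qquad\delta_i:=\sum_y\phi(y)\big(P_i^1(y)-P_i^0(y)\big).$$

Flipping $x_i$ changes at most $r_i$ messages, so $|\delta_i|\le r_i$. This proves (2).

For (3), let $\phi_i(y)$ be the value of $\phi$ after the messages that depend on $x_i$ have been overwritten by zeros. Then $\phi_i(M)$ is independent of $x_i$, so we may replace $\phi$ by $\phi-\phi_i$ in the definition of $\delta_i$. As $|\phi-\phi_i|\le r_i$,

$$|\delta_i|\le r_i\,\|P_i^1-P_i^0\|_1.$$

Let $P=pP_i^1+(1-p)P_i^0$ be the distribution of $M$. By Pinsker's inequality, the mutual information in nats satisfies

$$I(x_i;M)\ge p\,\mathrm{KL}(P_i^1\|P)\ge\frac{p(1-p)^2}2\|P_i^1-P_i^0\|_1^2\ge\frac p8\|P_i^1-P_i^0\|_1^2.$$

Since the bits are independent, $\sum_iI(x_i;M)\le I(x_1,\dots,x_m;M)\le K$. The Cauchy–Schwarz inequality gives $|F'(p)|\le(8K\sum_ir_i^2/p)^{1/2}$. Integrating over $[p_0,p_1]$ proves (3). □

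**Remark 1.** Bounding Hamming displacement through Pinsker's inequality is Marton's idea [16]. When all $r_i\le k$, the messages form a *read-$k$ family*, for whose sums tail bounds are known [9]. Subtracting $\phi_i$ lets us treat all Lipschitz functions. For example, applying this step to the $i$th increment of the Doob martingale of $\phi(M)$ bounds its second moment by $2k^2I(x_i;M\mid x_1,\dots,x_{i-1})$. Hence $\operatorname{Var}\phi(M)\le2k^2K$, however many input bits there are.

### 3.2 Evaluations outside the cube

The next lemma sharpens, by a factor of order $d$, an argument of Aaronson and Wigderson [1] that gives $|Z|\le|Y|$.

**Lemma 4.** *Let $d\ge8n$ and $Y\subseteq\mathbb F^n\setminus\{0,1\}^n$ with $|Y|<|\mathbb F|$. There is a set $Z\subseteq\{0,1\}^n$ with $|Z|\le4|Y|/d$ and the following property. For every cube point $z\notin Z$, some polynomial of degree at most $d$ equals $1$ at $z$ and vanishes on $Y$ and on the rest of the cube.*

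*Proof.* Let $\mathcal P_D$ be the space of polynomials of degree at most $D$, and let $\eta(D)\le|Y|$ be the dimension of its restriction to $Y$. At least $d/4$ of the numbers $n+2,n+4,\dots$ are at most $d-n$. By telescoping, one such number $D$ satisfies

$$\eta(D)-\eta(D-2)\le4|Y|/d.$$

Let $\mathcal I$ and $\mathcal J$ be the subspaces of $\mathcal P_D$ that vanish on the cube and on $Y$, respectively. For uniformly random coefficients $c_i\in\mathbb F$, the polynomial $g:=\sum_ic_i(x_i^2-x_i)$ vanishes at a given point of $Y$ with probability $1/|\mathbb F|$. We may therefore fix such a $g$ with no zero in $Y$.

Since $g\mathcal P_{D-2}\subseteq\mathcal I$, the restriction of $\mathcal I$ to $Y$ has dimension at least $\eta(D-2)$. Thus $\mathcal I+\mathcal J$ has codimension at most $\eta(D)-\eta(D-2)$ in $\mathcal P_D$.

Let $Z$ be the set of cube points at which all of $\mathcal J$ vanishes. Restriction from $\mathcal P_D$ to $\mathbb F^Z$ is onto, as $D\ge n$, and its kernel contains $\mathcal I+\mathcal J$. Hence $|Z|\le4|Y|/d$. For $z\notin Z$, take a member of $\mathcal J$ that equals $1$ at $z$ and multiply it by the multilinear indicator of $z$. The product has degree at most $D+n\le d$. □

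### 3.3 The lower bound

Define

$$\kappa:=\begin{cases}\min\{\sqrt K,\,1/\epsilon\}&\text{for the bounded class,}\\ 1&\text{for the general class.}\end{cases}$$

Our main result is part (b) below. It says that when the overhead is well below the degree, $O(r\kappa)$ false messages defeat any verifier that does little sampling of its own. Part (a) adapts the standard simulation of proof-oblivious verifiers [12].

**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold for either class.*

*(a) Every sound scheme has $q\ge cN/K$.*

*(b) Every $t$-sound scheme with overhead $r\le c\min\{d,\,t/\kappa,\,N\}$ has*

$$q\ge\frac{cN}{r\kappa\,(\ell+\log_2e)}.$$

*Proof.* By using only polynomials in the first $n_0$ variables, we may assume $n=n_0$. Put $\gamma:=10^{-5}$ and $\beta:=32/\sqrt\gamma$. We first prove (b). Let $\tau:=\lceil2\beta r\kappa\rceil$, which is at most $t$ if $c$ is small enough.

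*Step 1: two hypotheses.* Under hypothesis $a\in\{0,1\}$, give each cube point $z$ an independent bit $x_z$ that equals $1$ with probability $p_a$. These bits prescribe the values of $C$ on the cube, as described next. Then draw $C$ uniformly among the polynomials of degree at most $d$ with these values. Let $\bar x$ be the average of the bits.

For the bounded class, let

$$C(z)=x_z,\qquad p_0=2/R,\qquad p_1=(1+8\epsilon)p_0\le1/2.$$

By Chebyshev's inequality, $|\bar x-p_a|\le\epsilon p_a$ except with probability $1/(2^n\epsilon^2p_a)\le0.005$. In that event $\mu\ge1/R$, so the instance is bounded. Also $(1+\epsilon)^2<1+3\epsilon<(1-\epsilon)^2(1+8\epsilon)$. Hence an accurate estimate lies below $\theta:=(1+3\epsilon)p_0$ if $a=0$, and above it if $a=1$.

For the general class, let $A:=\lceil R/(64\epsilon)\rceil\le R/(32\epsilon)$ and

$$C(z)=1+Ax_z,\qquad p_0=0,\qquad p_1=8\epsilon/A\in[256/N,\,512/N].$$

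Under hypothesis $0$ we have $W=1$. Under hypothesis $1$, Chebyshev's inequality gives $7\epsilon\le A\bar x\le9\epsilon$ except with probability $64/(2^np_1)\le0.005$. Then $\mu\ge1+7\epsilon$, and the critical ratio is at most $1+A^2\bar x\le1+9R/32\le R$. Here $\theta:=1+3\epsilon$ separates the accurate estimates under the two hypotheses.

In both cases, the two distributions of any fixed $m\le N/10^4$ bits are within total variation distance $0.1$. For the bounded class this follows from Pinsker's inequality, since each bit contributes divergence at most $(p_1-p_0)^2/(p_0(1-p_0))\le200/N$. For the general class the distance is at most $mp_1$.

*Step 2: fixing the randomness.* The verifier's *verdict* is $0$ if its estimate is at most $\theta$, is $1$ if the estimate is larger, and is "untrusted" otherwise. Let $M$ be the honest message vector.

Fix an instance that satisfies the conclusions of Step 1 under hypothesis $a$. Call $\omega$ *good* if, over the choice of $\sigma$,

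- the verdict on $M$ is $a$ with probability at least $2/3$, and
- on each vector within distance $\tau$ of $M$, the verdict is $1-a$ with probability at most $1/3$.

Apply Markov's inequality to each item of Definition 2, using in item 2 the adversary that picks the worst vector. This shows that $\omega$ is good with probability at least $0.94$.

At most $(e2^\ell)^\tau$ vectors lie within distance $\tau$ of $M$. Run the verifier with $s=O(\tau(\ell+\log_2e))$ independent secret strings. Take the verdict that has a strict majority, or "untrusted" if none does. Say that this test *succeeds* if its verdict is $a$ on $M$ and is nowhere $1-a$ within distance $\tau$ of $M$. For good $\omega$, Hoeffding's inequality and a union bound give success probability at least $0.995$.

The test therefore fails with probability at most $0.005+0.06+0.005=0.07$ under each hypothesis. Fix $\omega$ and the secret strings so that the two failure probabilities sum to at most $0.14$. All evaluation points are now fixed, and the test uses at most $sq$ of them. We assume $sq\le\gamma N$ and derive a contradiction, which will prove (b).

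*Step 3: revealing a few samples.* Let $Y$ be the set of points outside the cube evaluated by the workers or by the test. Then $|Y|\le2rN<|\mathbb F|$. Let $Z^*$ be the union of

- the set $Z$ given by Lemma 4, of size at most $8rN/d$;
- the cube points evaluated by the test; and
- the cube points evaluated by more than $r/\gamma$ workers.

For $c\le\gamma/8$, each of these sets has size at most $\gamma N$. Call the bits outside $Z^*$ *free*, and let $U$ be the restriction of $C$ to $Y\cup Z^*$.

Adding a suitable multiple of a polynomial from Lemma 4 flips one free bit. This operation is a bijection between the corresponding sets of polynomials, and it preserves $U$. So the distribution of $U$ given all the bits depends only on those in $Z^*$. It follows that $U$ is independent of the free bits. By Step 1, its two distributions are within total variation distance $0.1$.

Let $f_a(w)$ be the failure probability under hypothesis $a$, given $U=w$. The weights $\min_a\Pr_a(U=w)$ sum to at least $0.9$, and the weighted sum of $f_0(w)+f_1(w)$ is at most $0.14$. Some $w$ of positive weight therefore has $f_0(w)+f_1(w)\le0.2$. Condition on $U=w$.

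The verdict now depends only on the message vector. The honest vector $M$ is one fixed function of the free bits, which remain independent with bias $p_a$. If $r_z$ workers evaluate the free point $z$, then

$$\sum_zr_z\le rN,\qquad\sum_zr_z^2\le r^2N/\gamma.$$

*Step 4: the hypotheses are too close.* Let $G_a$ be the set of vectors that have verdict $a$ and have no vector of verdict $1-a$ within distance $\tau$. Under hypothesis $a$, we have $M\in G_a$ with probability $1-f_a(w)$. The sets $G_0$ and $G_1$ are more than $\tau$ apart. Hence the Lipschitz function $\phi(y):=\min\{\tau,\operatorname{dist}(y,G_0)\}$ satisfies, in the notation of Lemma 3,

$$F(p_1)-F(p_0)\ge\tau\big(1-f_1(w)-f_0(w)\big)\ge0.8\tau>\beta r\kappa.$$

For the general class, (2) bounds this difference by $512r$. For the bounded class, (2) bounds it by $16r/\epsilon$. There we also have $(p_1-p_0)^2/p_0=128/N$, so (3) bounds it by $32r\sqrt{K/\gamma}$. In either class the difference is at most $\beta r\kappa$, a contradiction. This proves (b).

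For (a), take $\tau=e$. There are only $2^K$ message vectors, so $s=O(K)$ suffices in Step 2. Assume again that $sq\le\gamma N$. Carry out Step 3 using only the points evaluated by the test, omitting the third set. Given $U=w$, the verdict is a fixed function of the message vector, and success is possible under both hypotheses. Success under hypothesis $0$ means that this function never equals $1$. Success under hypothesis $1$ means that it sometimes does. This is a contradiction. □

### 3.4 The optimal verifier cost

**Corollary 6.** *Consider sound schemes with $\tilde O(1)$-bit messages and overhead $\tilde O(1)$.*

*(a) If $d=\tilde O(1)$, the least verifier cost is $\tilde\Theta(\sqrt N)$ for both classes.*

*(b) If $d$ grows faster than every power of $\log N$, the least verifier cost is $\tilde\Theta(N^{2/3}+\epsilon N)$ for the bounded class and $\tilde\Theta(N)$ for the general class.*

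*Proof.* Part (a) follows from Theorem 5(a) and from Proposition 1 with $e=\lceil\sqrt N\rceil$.

For (b), apply Theorem 5(b) with $t=\infty$. For the bounded class it gives $q=\tilde\Omega(N/\sqrt K+\epsilon N)$, and $K+N/\sqrt K\ge N^{2/3}$. Section 2.4 gives the matching scheme. For the general class it gives $q=\tilde\Omega(N)$, which the verifier matches by working alone. □

## 4 Error correction without polynomials

By Lemma 2, it suffices to recover all but about $\sqrt B$ of the $B$ block sums. Simple repetition does not achieve this with short messages. If the workers form groups that each compute one block, an adversary holding a quarter of the workers controls a constant fraction of the groups, whatever their size.

We instead remove the errors in stages. When $k$ blocks are still wrong, $\tilde O(k)$ sums of blocks suffice to repair half of them. As $k$ falls, we can replicate each sum more often without lengthening the messages. The ingredients are known: error reduction by expanders [19], staged and median-based sparse recovery [10, 4], and random committees [6].

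### 4.1 Halving the errors

Let $1\le t\le e/4$. Form $4t$ disjoint *teams* of $g:=\lfloor e/(4t)\rfloor$ workers. At most $t$ teams contain a faulty worker. Take $B,b,u$, and the block sums $v_j$ as in Section 2.3. Let $\Delta=O(\log N)$ be a sufficiently large odd integer. The *stages* are indexed by $k=B,B/2,\dots,2u$.

**Algorithm R**

**R1** For each stage $k$, draw $\Delta$ independent random maps from the blocks to $\{1,\dots,128k\}$. Their $128k\Delta$ preimage sets are the *buckets* of the stage.

**R2** Assign each bucket of stage $k$ to $\rho_k:=\lceil10^4(1+t/k)\rceil$ teams, drawn independently and uniformly. Publish the maps, the assignments, and the seed of the samples.

**R3** For each assignment, obtain from the team the sum of $v_j$ over the bucket, as partial sums from its members. Take a median of the $\rho_k$ totals as the *reported sum* of the bucket.

**R4** Start with $\hat v=0$ and process the stages in order. In a stage, each bucket containing $j$ gives a *candidate* for $v_j$: its reported sum minus the current values $\hat v_i$ of its other blocks. Simultaneously replace every $\hat v_j$ by the median of its $\Delta$ candidates, clipped to $[0,bH]$.

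**R5** Output the trimmed mean of $\hat v$.

The workers answer for all stages in a single message. Only the verifier's decoding is sequential.

**Lemma 7.** *With probability at least $0.995$ over R1 and R2, the following hold in every stage $k$.*

*(i) Every set $X$ of at most $2k$ blocks meets at least $\frac{31}{32}\Delta|X|$ buckets.*

*(ii) For every set of $t$ teams, fewer than $k\Delta/8$ buckets have half or more of their assignments in that set.*

*(iii) Every bucket has $\tilde O(B/k)$ blocks, and every team has $\tilde O(1+k/t)$ assignments.*

*Proof.* For (i), expose the $\Delta|X|$ images of $X$ one at a time. Each falls in a previously met bucket with conditional probability at most $2k/(128k)=1/64$. More than $\Delta|X|/32$ do so with probability at most $\exp(-\Delta|X|/2048)$. There are at most $B^m$ sets of size $m$, so a suitable $\Delta=O(\log N)$ makes the failure probability at most $N^{-3}$.

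For (ii), fix $t$ teams. By Hoeffding's inequality, a bucket has half or more of its assignments among them with probability at most $\exp(-\rho_k/8)$, independently of the other buckets. A union bound over sets of teams and sets of buckets gives failure probability at most

$$2^{4t}\,2^{128k\Delta}\exp(-\rho_kk\Delta/64)\le\exp(-\Delta)\le N^{-3}.$$

The counts in (iii) are binomial, with means $B/(128k)$ and $32k\Delta\rho_k/t$. Chernoff bounds give (iii) except with probability $N^{-3}$. Finally, there are at most $\log_2N$ stages, and $N\ge512$. □

**Lemma 8.** *If (i) and (ii) hold, then against every $t$-adversary the final $\hat v$ differs from $v$ in at most $u$ entries.*

*Proof.* Initially at most $B$ entries are wrong. Suppose the set $S$ of wrong entries has size at most $k$ when stage $k$ begins. Suppose also, for a contradiction, that some set $S'$ of $k/2$ entries is wrong when it ends. At least half of the candidates of each $j\in S'$ were wrong, which makes at least $k\Delta/4$ wrong candidates.

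Let $X:=S\cup S'$. By (i), at most $2\Delta|X|/32\le k\Delta/8$ incidences between blocks of $X$ and buckets involve a bucket with two or more blocks of $X$.

Every other wrong candidate comes from a bucket whose only block in $X$ is $j$ itself. The other blocks of that bucket have correct values, so its reported sum is wrong. These buckets are distinct, and by (ii) there are fewer than $k\Delta/8$ of them. The total is less than $k\Delta/4$, a contradiction. So each stage halves the bound on the number of wrong entries. □

**Theorem 9.** *Let $1\le t\le e/4$, and let $B\le\epsilon^{-2}$ be a power of two. The bounded class has a $t$-correcting scheme with $q=0$ that evaluates $C$ only on the cube. Each worker makes*

$$\tilde O\Big(\frac Ne\Big(1+\frac t{\sqrt B}\Big)\Big)$$

*evaluations and sends $\tilde O(1+B/e)$ bits. The verifier runs in time $\tilde O(e+B+n)$.*

*Proof.* If $B<h^2$, let every team compute the same sum of $\lceil100N\rceil$ pairwise independent samples, divided evenly among its members, and take the majority. Each worker makes $O(tN/e)$ evaluations, which is within the claimed bound.

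Otherwise use Algorithm R, giving up if (iii) fails. By Lemmas 2, 7, and 8, the output is accurate with probability at least $0.99$.

To bound the loads, consider one team in stage $k$. Pad each assigned bucket to a common length of $\tilde O(bB/k)=\tilde O(N/k)$ samples. Concatenate the buckets and cut the list into $g$ nearly equal segments, one per member. A member reports one partial sum for each bucket that meets its segment.

There are $\tilde O(1+k/t)$ buckets in the list, and $g\ge e/(8t)$. So a member makes $\tilde O((1+t/k)N/e)$ evaluations and reports $\tilde O(1+k/e)$ numbers. Summing over the stages and using $k\ge2u=\tilde\Omega(\sqrt B)$ gives the stated bounds. In each stage, the verifier generates and processes $\tilde O(e+B)$ numbers. □

### 4.2 The optimal overhead

**Corollary 10.** *There is an $\ell_0=\tilde O(1)$ with the following property. Let $1\le t\le e/4$ and $\ell\ge\ell_0$. Among $t$-correcting schemes with $e$ workers, $\ell$-bit messages, and $q=0$, the least overhead is given by (1) for the bounded class, and is $\Theta(\min\{d,t\})$ for the general class. The same holds for $t$-sound schemes.*

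*Proof.* Since $q=0$, the hypothesis of Theorem 5(b) must fail. As $t\le N$ and $r\ge1$, this gives $r=\Omega(\min\{d,1+t/\kappa\})$.

Proposition 1 attains overhead $O(d)$. For the general class, the repetition scheme at the start of the proof of Theorem 9 attains $O(t)$. For the bounded class, apply Theorem 9 with $B$ the largest power of two not exceeding $\min\{K/\ell_0,\epsilon^{-2}\}$. The messages fit in $\ell$ bits if $\ell_0$ is a sufficiently large polylogarithm. □

### 4.3 Example: square-root verification with error correction

Take $R=8$, $e=\lceil\sqrt N\rceil$ workers, $t=\lfloor e/4\rfloor$, and messages of polylogarithmic length at least $\ell_0$. For bounded instances, Corollary 10 gives the optimal overhead

$$\tilde\Theta\big(\min\{d,N^{1/4}\}\big).$$

Allowing the verifier $q=\tilde O(\sqrt N)$ evaluations of its own does not change the answer. Indeed, $\kappa=\tilde\Theta(N^{1/4})$, so Theorem 5(b) gives either $r=\Omega(\min\{d,t/\kappa\})$ or $r=\tilde\Omega(N/(q\kappa))=\tilde\Omega(N^{1/4})$.

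### 4.4 Example: rejection sampling and Markov chains

Any zero–one variable with mean at least $1/R$ is bounded. Examples are the acceptance indicator of a rejection sampler, and the indicator that a restarted Markov chain ends in a given set after a fixed number of steps. Theorem 9 estimates their means using only the ability to run the sampler on a given random string.

Suppose a quarter of $e\le\epsilon^{-2}$ workers are adversarial. Taking $B=\Theta(e)$, each worker draws $\tilde O(N/\sqrt e)$ samples and returns $\tilde O(1)$ bits. Parallelism thus gives a speed-up of about $\sqrt e$. By Corollary 10, no scheme that has such short messages, has $q=0$, and only runs the sampler can do better by more than a polylogarithmic factor. For an overhead of $\tilde O(1)$, each worker must send $\tilde\Omega(e)$ bits.

## 5 Concluding remarks

We determined the price of giving up low degree in nonadaptive one-round Monte Carlo schemes. For bounded estimators with constant $R$, short messages, and polylogarithmic overhead, the verification exponent rises from $1/2$ to $2/3$. Error correction survives at the overhead (1). A bound on the critical ratio alone supports neither result: the verifier then saves at most a polylogarithmic factor, and correction needs polynomial encoding or full repetition.

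The lower bounds treat the estimator as a black box, and the hard instances need not have small circuits. They do not decide whether a particular sampler admits a low-degree circuit. They show what is lost if its structure is not used.

Nonadaptivity is also a real restriction. Additional rounds reduce the replication needed for exact recovery [14], and general interactive proofs go below the exponent $2/3$ [18, 2]. Does Corollary 6 remain true for one round of short messages if the verifier chooses its points after reading them? Does Lemma 3 extend to workers that choose each sample after seeing the previous ones? Finally, for sound schemes with polynomial overhead below the degree, we do not know whether the factor $r$ in Theorem 5(b) is needed.
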